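\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\wb}{\mathbf w}
\newcommand{\Ub}{\mathbf U}
\newcommand{\Db}{\mathbf D}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bzeta}{\bm\zeta}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ri}{\mathrm i}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Denoising inside the noise spectrum]{Matrix denoising inside the noise spectrum: the recovery threshold under long-range dependent noise with unknown covariance}
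\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal singular value shrinkage recovers a low-rank signal that rises above the noise spectrum. Long-range dependent noise has no bounded spectral edge, so even a strong signal may lie under polynomially many noise singular values. We determine how deep it can lie when the noise covariance is unknown. Let $s\ge3$ be the order of the first nonzero higher cumulant of the entries of the signal vectors. For every left-orthogonally invariant noise and generic signal strengths, we give a polynomial-time algorithm that attains the loss optimal shrinkage would have if the largest $n^{1/2+1/s-o(1)}$ singular values of the noise were deleted. Nothing is assumed about the noise spectrum. The algorithm rests on a localization theorem: a signal lying under $k$ noise singular values is carried by about $1+k^2/n$ consecutive singular vectors. For separable noise with a power-law spectrum, we prove that every singular value shrinker fails beyond $k=n^{1/2}$, even with oracle weights. Every low-degree polynomial estimator fails beyond $k=n^{1/2+1/s}$, which matches the algorithm, while exhaustive search succeeds for all $k=o(n)$.
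\end{abstract}

\maketitle

\section{Introduction}

Consider a data matrix
\begin{equation}\label{model}
\wt S=S+Z=\sum_{i=1}^r d_i\ub_i\vb_i^\top+Z\in\R^{p\times n},
\end{equation}
where $r$ is fixed, $p\asymp n$, and the law of the noise $Z$ is unknown. The goal is to estimate $S$ in Frobenius norm. A \emph{singular value shrinker} starts from the singular value decomposition (SVD) $\wt S=\sum_j\wt\sigma_j\wt\bxi_j\wt\bzeta_j^\top$ and returns $\sum_j\phi_j\wt\bxi_j\wt\bzeta_j^\top$ for some weights $\phi_j$.

For white noise the optimal weights are explicit \cite{GD}. For general noise they are given by the $D$-transform of the noise spectrum \cite{BGN}, which OptShrink \cite{Nad14} estimates from the data. ScreeNOT \cite{DGR} does the same for hard thresholding. Su and Wu \cite{SW} studied noise with a separable covariance,
\begin{equation}\label{sep}
Z=A^{1/2}XB^{1/2},
\end{equation}
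where $X$ has independent entries of variance $1/n$, $A$ describes the color of the noise and $B$ the dependence across samples. Their algorithm, eOptShrink, estimates the effective rank and the optimal weights without estimating $A$ or $B$. When $A$ and $B$ are known or can be estimated, one can do better by whitening \cite{Leeb} or by the spectral method of \cite{ZM}. Information-theoretic limits for rotationally invariant noise are studied in \cite{CSB}.

The guarantees for these shrinkers require a noise spectrum that ends at a bounded edge and has no outliers, and they recover the signals that appear above that edge. Yet one motivation given in \cite{SW} for \eqref{sep} is the long-range dependence of fetal electrocardiograms. A spectral density with a pole $|\omega|^{-\gamma}$ produces eigenvalues of $B$ of order $(n/j)^\gamma$. There is then no bounded edge, and the largest singular vectors of $\wt S$ are noise. A signal with $d^2=(n/k)^\gamma$ lies under roughly $k$ noise singular values, and we call $k$ its \emph{depth}. To what depth can a signal be recovered when the covariance is unknown, and is shrinkage still the right method?

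Two lines of work bear on this question. Nadakuditi \cite{Nad13} showed that middle singular vectors can be informative when the noise spectrum has a gap of order one. A power-law spectrum has no such gaps at large depth. The other line is non-Gaussian component analysis \cite{BKS} and its relative, the search for a planted vector in a random subspace \cite{HSSS,MW,DH}. Let $s$ be the first order at which the moments of the planted vector differ from those of a Gaussian. Spectral methods find the vector in a $k$-dimensional subspace of $\R^n$ when $k\ll n^{2/s}$, and low-degree lower bounds match this condition. See \cite{MW} for $s=4$ and \cite{DH} for higher orders, and \cite{AY,DLB} for the same exponents in independent component analysis and multi-index models. Searching the span of the top $k$ singular vectors in this way therefore reaches depth $n^{2/s}$.

We show that the threshold is in fact $k=n^{1/2+1/s}$. For a symmetric signal with nonzero excess kurtosis, this is $n^{3/4}$ in place of $n^{1/2}$. There are three contributions.

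First, we describe where a buried signal goes. For an arbitrary noise matrix and generic strengths, a signal at depth $k$ is carried by $(1+k^2/n)n^{o(1)}$ consecutive singular vectors (Theorem \ref{thm:loc}). This number is far smaller than $k$, and it is sharp.

Second, we propose \emph{windowed OptShrink} (wOptShrink). It cuts the spectrum into narrow windows and, in each window, looks for a non-Gaussian combination of the singular vectors. For left-invariant noise with \emph{any} spectrum, its loss is at most the optimal shrinkage loss for the noise with its top $n^{1/2+1/s-o(1)}$ singular values deleted (Theorem \ref{thm:main}). This is our main result. In particular, that many noise outliers cost nothing, however large they are.

Third, we prove converses for power-law noise (Theorem \ref{thm:lower}). The resulting picture, up to factors $n^{o(1)}$, is the following.

\begin{center}
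\small
\begin{tabular}{lll}
\hline
depth $k$ & strength $d^2$ & \\
\hline
$1$ & $n^{\gamma}$ & the signal reaches the top of the noise spectrum\\
$n^{1/2}$ & $n^{\gamma/2}$ & every shrinker fails beyond this depth\\
$n^{2/s}$ & $n^{\gamma(1-2/s)}$ & reach of planted-vector methods on the top $k$ vectors\\
$n^{1/2+1/s}$ & $n^{\gamma(1/2-1/s)}$ & reach of wOptShrink; low-degree estimators fail beyond it\\
$n$ & $1$ & reach of exhaustive search\\
\hline
\end{tabular}
\end{center}

Thus optimal shrinkage is suboptimal by a polynomial factor under long-range dependence. The strength that wOptShrink needs is the square root of the strength needed by the planted-vector approach.

The results have limits. The algorithm requires a generic orientation of the noise on one side, and signal strengths with a density. The matching lower bound is a theorem about polynomial estimators in the sense of \cite{SchW}. It is evidence, and not a proof, that all polynomial-time algorithms fail. We do not claim Bayes optimality at bounded signal strength. All results are asymptotic, and we report no numerical experiments.

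Section \ref{sec:prelim} gives the background and the assumptions. Section \ref{sec:main} states the localization theorem and the converses. Section \ref{sec:alg} presents the algorithm and its guarantee. The proofs of the theorems are in the appendix.

NOTATION: Put $L=\log n$ and $\ell=\exp((\log L)^2)$. Thus $\ell=n^{o(1)}$, and $\ell$ exceeds every fixed power of $L$ for large $n$. Constants may depend on the fixed parameters of the model, but never on $n$ or on the spectrum of $Z$. We write $a\prec b$ or $a=O_\prec(b)$ if for every $m$ there is $C$ such that $\mathbb P(|a|>L^Cb)\le n^{-m}$ for large $n$. For deterministic quantities this means $|a|\le L^Cb$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and matrix errors are in operator norm unless stated otherwise. The \emph{log-length} of $[x,y]\subset(0,\infty)$ is $\log(y/x)$.

\section{Preliminaries}\label{sec:prelim}

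\subsection{Background on random matrix theory}
Let $Z=\sum_j\sigma_j\bxi_j\bzeta_j^\top$ be the SVD of the noise, with $\sigma_1\ge\sigma_2\ge\cdots$. The \emph{trimmed noise} is $Z^{(k)}=\sum_{j>k}\sigma_j\bxi_j\bzeta_j^\top$. Define
\begin{equation}\label{defF}
F_k(z)=\sum_{j>k}\frac{\sigma_j^2}{z^2-\sigma_j^2},\qquad
f_1=1+\frac{F_k}p,\qquad f_2=1+\frac{F_k}n,\qquad
\Phi_k(z)^2=\frac{z^2}{f_1(z)f_2(z)}.
\end{equation}
Then $\Phi_k^{-2}$ is the $D$-transform \cite{BGN} of $Z^{(k)}$. For $x>\sigma_{k+1}$ take $\Phi_k(x)>0$ and put $\varphi_k=\Phi_k/\Phi_k'$. Explicitly,
\begin{equation}\label{defphi}
\frac{x}{\varphi_k(x)}=\frac{d\log\Phi_k}{d\log x}
=1-\frac{xF_k'(x)}2\Big(\frac1{p+F_k(x)}+\frac1{n+F_k(x)}\Big)\ge1 .
\end{equation}
So $\Phi_k$ increases to infinity. No limiting spectral distribution is involved in these definitions.

\subsection{Model assumption}

\begin{assumption}\label{ass}
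Fix $r\ge1$ and $\tau\in(0,1)$. In \eqref{model}, the matrix $Z$ and all the $d_i,\ub_i,\vb_i$ are independent, and the following hold.
\begin{itemize}
\item[(i)] (Dimensions.) $\tau\le p/n\le\tau^{-1}$.
\item[(ii)] (Signal vectors.) The entries of $\sqrt p\,\ub_i$ are i.i.d.\ with law $\nu$, and those of $\sqrt n\,\vb_i$ are i.i.d.\ with law $\nu'$. Both laws are fixed and sub-Gaussian, with mean $0$ and variance $1$.
\item[(iii)] (Signal strengths.) For each $i$, either $d_i\equiv0$ or $\log d_i$ has a density bounded by $\tau^{-1}$. The law of $d_i$ may depend on $n$.
\item[(iv)] (Non-Gaussianity.) For some $s\ge3$, the cumulants of $\nu$ satisfy $\kappa_j=0$ for $3\le j<s$ and $\kappa_s\ne0$.
\item[(v)] (Noise.) $OZ$ has the law of $Z$ for every orthogonal $p\times p$ matrix $O$.
\end{itemize}
\end{assumption}

Condition (ii) is the i.i.d.\ signal model of \cite{BGN,SW}, and (iv) holds for some $s$ whenever $\nu$ is not Gaussian. Condition (iii) prevents a strength from being tuned to a cluster of noise singular values. Since $d_i\equiv0$ is allowed, $r$ is only an upper bound on the rank.

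Condition (v) puts no restriction on the singular values of $Z$. It holds for \eqref{sep} with Gaussian $X$ and \emph{arbitrary} $B$ if $A=I$, or if $A$ has an arbitrary spectrum and Haar distributed eigenvectors. Transposing the data covers arbitrary $A$ with generically oriented $B$ and non-Gaussian $\nu'$. Some condition on the orientation is necessary once noise outliers are allowed. Indeed, with $A=I+d^2\ub\ub^\top$, $B=I$ and Gaussian $X$, pure noise has the same law as $d\ub\vb^\top+X$ with $\vb\sim N(0,I/n)$.

\subsection{The optimal shrinker for the trimmed noise}
For $t>0$ let
\[
\mathbb O_k(t)=\{i:\ d_i>\Phi_k(e^t\sigma_{k+1})\},
\]
with the convention $\Phi_k(0)=0$. For such $i$ define
\begin{equation}\label{deftheta}
\theta_i=\Phi_k^{-1}(d_i),\qquad \varphi_i^*=\varphi_k(\theta_i),\qquad
a_{b,i}=\frac{\varphi_i^*f_b(\theta_i)}{\theta_i}\quad(b=1,2).
\end{equation}
These quantities depend on $k$, and $\varphi_i^*=d_i\sqrt{a_{1,i}a_{2,i}}$. They are the usual formulas \cite{BGN,Nad14,SW} for the outlier location, the optimal Frobenius weight and the two squared cosines, applied to the unobservable matrix $S+Z^{(k)}$. The corresponding loss is our benchmark.

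\begin{definition}[Trimmed optimal shrinkage loss]
\[
\mathcal L_k=\sum_{i=1}^rd_i^2-\sum_{i\in\mathbb O_k(3/L)}(\varphi_i^*)^2 .
\]
\end{definition}

If $Z$ has a regular edge and no outliers, deleting $o(n)$ terms does not change the limit of $F_k/n$ beyond the edge. For signals a fixed distance above the usual phase transition, $\mathcal L_k$ is then the asymptotic Frobenius loss of eOptShrink.

\section{Main results}\label{sec:main}

\subsection{Results on singular values and singular vectors}
For an interval $J\subset(0,\infty)$, let $\wt U_J$ and $\wt V_J$ have as columns the $\wt\bxi_j$ and $\wt\bzeta_j$ with $\wt\sigma_j\in J$. To fix the choice of vectors, compute the $\wt\bzeta_j$ from $\wt S^\top\wt S$ by any fixed rule and set $\wt\bxi_j=\wt S\wt\bzeta_j/\wt\sigma_j$. Write $J_i(t)=[\theta_ie^{-t},\theta_ie^t]$.

\begin{theorem}\label{thm:loc}
Suppose Assumption \ref{ass}(i)--(iii) holds. Fix $\epsilon>0$, let $k\le n^{1-\epsilon}$, put $\varrho=k/n+n^{-1/2}$, and let $\ell\varrho\le h\le\ell^{-2}$. Write $\mathbb O=\mathbb O_k(1/L)$. With probability $1-o(1)$ the following hold.
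\begin{itemize}
\item[(i)] For every $i\in\mathbb O$ and every interval $J$ with $J_i(\ell\varrho)\subset J\subset J_i(1/\ell)$,
\begin{gather*}
\|\wt U_J^\top\ub_i\|^2=a_{1,i}+O(\ell^{-1/3}),\qquad
\|\wt V_J^\top\vb_i\|^2=a_{2,i}+O(\ell^{-1/3}),\\
\langle\wt U_J^\top\ub_i,\wt V_J^\top\vb_i\rangle=\sqrt{a_{1,i}a_{2,i}}+O(\ell^{-1/3}),
\end{gather*}
and for all $j\ne i$,
\begin{equation}\label{small}
\|\wt U_J^\top\ub_j\|^2+\|\wt V_J^\top\vb_j\|^2=O(\ell^{-1/3}).
\end{equation}
\item[(ii)] For every interval $J\subset[e^{2/L}\sigma_{k+1},\infty)$ of log-length at most $\ell^{-2}$ that meets no $J_i(\ell\varrho)$, $i\in\mathbb O$, the bound \eqref{small} holds for all $j$.
\item[(iii)] For $i\in\mathbb O$, at most $2r+\ell^{1/2}kh$ singular values of $\wt S$ lie in $J_i(h)$.
\end{itemize}
\end{theorem}

The theorem applies to any deterministic $Z$. It says that restoring the top $k$ noise components does not destroy the outlier of $S+Z^{(k)}$. The outlier spreads over a band of relative width about $\varrho$, and its total overlaps with the signal are unchanged. With $h=\ell\varrho$, part (iii) shows that the band contains $O(\ell^{3/2}(1+k^2/n))$ singular values. Moreover, Cauchy--Schwarz is nearly an equality in (i), so the same coefficients combine the left and the right singular vectors.

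This broadening is the Breit--Wigner picture from physics. It has been proved for deformed Wigner matrices in \cite{vSW,Ben}, and a barrier near index $\sqrt n$ appears in relative perturbation theory for covariance operators \cite{JW}. Our proof uses no local law for $Z$. It averages over the signal strength instead, in the spirit of spectral averaging \cite{SimW}.

\subsection{Limits of denoising under power-law noise}
Fix $\gamma>0$. The \emph{power-law model} with parameter $d_0=d_0(n)$ is \eqref{model}--\eqref{sep} with $r=1$, Gaussian $X$,
\[
A=I,\qquad B=Q\diag\big((n/j)^\gamma\big)_{j\le n}Q^\top,\qquad Q\text{ Haar distributed},
\]
$\nu'=N(0,1)$, and $\log d$ uniform on $[\log d_0-1,\log d_0]$. Assumption \ref{ass}(i)--(ii) remains in force, and (iii) and (v) hold. Given $(d,\vb,B)$, the rows of $\sqrt p\,\wt S$ are i.i.d.\ with covariance
\[
\Sigma=(p/n)B+d^2\vb\vb^\top .
\]

\begin{theorem}\label{thm:lower}
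Consider the power-law model and fix $\epsilon>0$. In (i)--(iii), let $n^{1/2}\le k\le n$ and $d_0^2\le(n/k)^\gamma$.
\begin{itemize}
\item[(i)] With probability $1-o(1)$, $\max_j\langle\vb,\wt\bzeta_j\rangle^2\le\ell n/k^2$. If $k\ge n^{1/2+\epsilon}$, then
\[
\inf_{\phi_1,\phi_2,\dots}\Big\|\sum_j\phi_j\wt\bxi_j\wt\bzeta_j^\top-S\Big\|_F^2=(1-o_P(1))\|S\|_F^2 .
\]
\item[(ii)] If $\nu$ is Gaussian and $k\ge n^{1/2+\epsilon}$, then every estimator satisfies $\|\wh S-S\|_F^2\ge(1-o_P(1))\|S\|_F^2$.
\item[(iii)] Suppose Assumption \ref{ass}(iv) holds and $k\ge n^{1/2+1/s+\epsilon}$. Let the entries of $\wh S$ be polynomials of degree at most $n^{\epsilon/2}$ in the entries of $\wt S$, with coefficients that may depend arbitrarily on $d$ and $\Sigma$. Then
\[
\E\|\wh S-S\|_F^2\ge(1-o(1))\,\E\|S\|_F^2 .
\]
\item[(iv)] If Assumption \ref{ass}(iv) holds and $d_0\to\infty$, then there is an estimator with $\|\wh S-S\|_F=o_P(\|S\|_F)$.
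\end{itemize}
\end{theorem}

In (i)--(iii) the estimators do asymptotically no better than the zero matrix. Part (i) also shows that the count $k^2/n$ from Theorem \ref{thm:loc} is sharp. By (ii), non-Gaussianity is necessary beyond depth $n^{1/2}$. In (iii) the polynomial may use $\Sigma$, so any whitening or spectral filtering by the population covariance of the data is free. The bound therefore does not come from the degree needed to approximate a narrow spectral window.

\section{Proposed wOptShrink algorithm}\label{sec:alg}

The algorithm takes as input $\wt S$, the rank bound $r$ and the order $s$. It needs no other information about $\nu$, the strengths or the noise. Set
\begin{equation}\label{tuning}
h=n^{1/s-1/2},\qquad K=\lfloor n^{1/2+1/s}/\ell^2\rfloor,\qquad N_*=n^{2/s}/\ell .
\end{equation}
These choices balance two constraints. A window must be wider than the band of Theorem \ref{thm:loc}, so $h\gg k/n$. It must hold few enough singular values for a cumulant method to work, so $kh\ll n^{2/s}$. Both can be met when $k\ll n^{1/2+1/s}$.

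\begin{algorithm}[hbt]
\caption{wOptShrink}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: $\wt S$, $r$, $s$.
\STATE (i) Compute the SVD of $\wt S$ and find the admissible windows.
\STATE (ii) For each admissible $J$, compute $M_J$ in \eqref{defM}. Accept $J$ if $\|M_J\|\ge1/L$, and let $y_J$ be a top left singular vector of $M_J$.
\STATE (iii) For each accepted $J$, compute the weight $\wh\varphi_J$.
\STATE \textbf{Output}: $\wh S=\sum_{J\text{ accepted}}\wh\varphi_J\,(\wt U_Jy_J)(\wt V_Jy_J)^\top$.
\end{algorithmic}
\end{algorithm}

\subsection{Step 1: cut the spectrum into windows}
Draw $\omega$ uniformly from $[0,1]$. The windows are the intervals $[e^{(m+\omega)h},e^{(m+1+\omega)h})$, $m\in\mathbb Z$. A window is \emph{admissible} if it lies above $e^{2/L}\wt\sigma_{K+r+1}$ and contains between $1$ and $N_*$ singular values of $\wt S$. There are at most $K+r$ admissible windows.

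\subsection{Step 2: find the non-Gaussian direction in a window}
The symmetric Hermite tensors on $\R^N$ are defined by
\begin{equation}\label{gen}
e^{\langle t,w\rangle-\|t\|^2/2}=\sum_{j\ge0}\frac1{j!}\langle\He_j(w),t^{\otimes j}\rangle .
\end{equation}
Suppose $J$ contains $N$ singular values. Draw an independent standard $N\times N$ Wishart matrix $\mathcal W$ with $p-2r$ degrees of freedom, and let $w_1,\dots,w_p$ be the rows of $\wt U_J\mathcal W^{1/2}$. The factor $\mathcal W^{1/2}$ removes most of the dependence between rows caused by orthonormality. Split the row indices into $I_1=\{1,\dots,\lfloor p/2\rfloor\}$ and its complement $I_2$. View tensors of order $s$ as $N\times N^{s-1}$ matrices, and set
\begin{equation}\label{defM}
\mathcal K_b=\frac1{|I_b|}\sum_{a\in I_b}\He_s(w_a),\qquad M_J=\mathcal K_1\mathcal K_2^\top .
\end{equation}
This is a split-sample version of the Hermite $U$-statistic of \cite{DLB}. The next theorem shows that it works on singular vectors, although the window was selected using the same data. For $s=4$ and a vector lying exactly in the subspace, orthonormal bases were treated in \cite{HSSS,MW}.

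\begin{theorem}\label{thm:window}
Suppose Assumption \ref{ass} holds. Simultaneously for all admissible windows $J$, with $c_i=\wt U_J^\top\ub_i\in\R^N$,
\[
\Big\|M_J-\kappa_s^2\sum_{i,j=1}^r\langle c_i,c_j\rangle^{s-1}c_ic_j^\top\Big\|\prec\sqrt{\frac Nn}+\frac{N^{s/2}}n=O(\ell^{-1}).
\]
\end{theorem}

\subsection{Step 3: estimate the weights}
Let $\wh F(x)=\sum_{j>K+r}\wt\sigma_j^2/(x^2-\wt\sigma_j^2)$. Define $\wh\varphi$ by the last expression in \eqref{defphi}, with $\wh F$ in place of $F_k$. The weight $\wh\varphi_J$ is the value of $\wh\varphi$ at the left endpoint of $J$. Since $N^s\le n^2$, the work after the SVD is $O(n^4)$ for every fixed $s$.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass} holds, and let $K=n^{1/2+1/s-o(1)}$ be as in \eqref{tuning}. With probability $1-o(1)$, the output of Algorithm \ref{alg} satisfies
\[
\|\wh S-S\|_F^2\le\mathcal L_K+o(\|S\|_F^2).
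\]
Equality holds if every $i$ with $d_i\ne0$ lies in $\mathbb O_K(3/L)$. The error terms are uniform over the laws of $Z$ and of the $d_i$.
\end{theorem}

In particular, $\wh S=0$ with probability $1-o(1)$ when there is no signal, however many outliers the noise has.

\begin{corollary}\label{cor}
Suppose Assumption \ref{ass} holds and $Z$ is given by \eqref{sep} with Gaussian $X$. Assume $\|A\|\le\tau^{-1}$ and that the $j$-th eigenvalue of $B$ is at most $\tau^{-1}(n/j)^\gamma$. If every nonzero strength satisfies $d_i^2\ge n^{\gamma(1/2-1/s)+\epsilon}$ for a fixed $\epsilon>0$, then $\|\wh S-S\|_F=o_P(\|S\|_F)$.
\end{corollary}

\begin{proof}
Since $\|A^{1/2}X\|=O_P(1)$, we have $\sigma_{K+1}^2=O_P((n/K)^\gamma)=o_P(d_i^2)$ for every nonzero $d_i$. So $F_K(x)/n$ and $xF_K'(x)/n$ tend to zero uniformly for $x\ge d_i/2$. By \eqref{defF}--\eqref{deftheta}, $i\in\mathbb O_K(3/L)$ and $\varphi_i^*/d_i\to1$. Hence $\mathcal L_K=o_P(\|S\|_F^2)$.
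\end{proof}

The corollary applies to the power-law model, so its exponent matches Theorem \ref{thm:lower}(iii). It also applies to every Toeplitz $B$ with spectral density $O(|\omega|^{-\gamma})$, $0<\gamma<1$. This includes fractional Gaussian noise with Hurst index $(1+\gamma)/2$. To check the eigenvalue bound, split the density at $|\omega|=j/n$. The inner part gives a positive semidefinite matrix of trace $O(j(n/j)^\gamma)$, and the outer part gives one of norm $O((n/j)^\gamma)$.

\appendix

\section{Background knowledge}

We use the following standard facts.

\begin{itemize}
\item[(F1)] \emph{Weyl's inequalities.} We have $\sigma_{j+r}\le\wt\sigma_j$ and $\wt\sigma_{j+r}\le\sigma_j$. So the numbers of singular values of $Z$ and $\wt S$ in an interval differ by at most $2r$.
\item[(F2)] \emph{Hanson--Wright} \cite{RV}. If $x$ has independent, centered, uniformly sub-Gaussian entries and $M$ is deterministic, then $x^\top Mx-\E x^\top Mx\prec\|M\|_F$.
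\item[(F3)] \emph{Hypercontractivity} \cite[Chapters 9 and 11]{OD}. A polynomial $f$ of degree at most $j$ in Gaussian variables satisfies $\|f\|_{L^m}\le(m-1)^{j/2}\|f\|_{L^2}$ for $m\ge2$. By Minkowski's inequality, the same holds for the Frobenius norm of a tensor-valued polynomial.
\item[(F4)] \emph{Matrix Rosenthal inequality} (\cite[Theorem A.1]{CGT}, after symmetrization and dilation). Let $X_a$ be independent centered $N\times N'$ matrices, let $\mathsf v=\|\sum_a\E X_aX_a^\top\|+\|\sum_a\E X_a^\top X_a\|$, and let $m\ge2+2\log(N+N')$. Then
\[
\Big(\E\Big\|\sum_aX_a\Big\|^m\Big)^{1/m}\le C\sqrt{m\mathsf v}+Cm\big(\E\max_a\|X_a\|^m\big)^{1/m}.
\]
\item[(F5)] \emph{Wishart matrices} \cite[Theorem 3.2.10]{Mui}. Split a standard $N\times N$ Wishart matrix $\mathcal W$ with $m\ge N$ degrees of freedom into blocks of sizes $q$ and $N-q$. Then $\mathcal W_{22}$, $g=\mathcal W_{12}\mathcal W_{22}^{-1/2}$ and $\mathcal W_{11}-gg^\top$ are independent, and $g$ is standard Gaussian. Also, by the polar decomposition, a uniform orthonormal $N$-frame in $\R^m$ times an independent $\mathcal W^{1/2}$ is a standard Gaussian matrix.
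\end{itemize}

\begin{lemma}\label{lem:Phi}
Let $x>0$ and $x\ge e^{1/L}\sigma_{k+1}$.
\begin{itemize}
\item[(i)] The numbers $f_1(x)$, $f_2(x)$ and $x/\varphi_k(x)$ lie in $[1,L^C]$, and $x\varphi_k'(x)/\varphi_k(x)\prec1$.
\item[(ii)] If $z=x(1+\ri\delta)$ with $0<\delta\le\ell^{-1/2}$, then $f_b(z)=f_b(x)(1+O_\prec(\delta))$ and
\[
\Phi_k(z)^2=\Phi_k(x)^2\Big(1+\frac{2\ri\delta x}{\varphi_k(x)}+O_\prec(\delta^2)\Big).
\]
\item[(iii)] Adding to $F_k$ a bounded number of terms with $\sigma\le e^{-1/L}x$ changes $F_k(x)$ and $xF_k'(x)$ by $O_\prec(1)$. Any change of this size multiplies $\Phi_k(x)$ and $\varphi_k(x)$ by $1+O_\prec(1/n)$.
\end{itemize}
\end{lemma}

\begin{proof}
On the disc $|z-x|\le x/(4L)$, each term of $F_k$ is $O(L)$. By Cauchy's estimate, its $j$-th derivative is $O_\prec(x^{-j})$ on the disc of half that radius. Also $F_k(x)\ge0\ge F_k'(x)$. All claims now follow from \eqref{defF}, \eqref{defphi} and Taylor's formula.
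\end{proof}

\section{Proof of Theorem \ref{thm:loc}}

Condition on $Z$. Let $U=(\ub_1,\dots,\ub_r)$, $V=(\vb_1,\dots,\vb_r)$, $D=\diag(d_i)$, and
\[
H=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\quad
\Ub=\begin{pmatrix}U&0\\0&V\end{pmatrix},\quad
\Db=\begin{pmatrix}0&D\\D&0\end{pmatrix},\quad
\wt H=H+\Ub\Db\Ub^\top .
\]
Put $G(z)=(z-H)^{-1}$ and $\wt G(z)=(z-\wt H)^{-1}$. Throughout, $z=x(1+\ri\delta)$ is as in Lemma \ref{lem:Phi}(ii). The effect of the top $k$ noise components is measured by
\[
\Lambda(x,\delta)=n^{-1/2}+\frac1n\sum_{j\le k}\Big(1+\frac1{|\log(\sigma_j/x)|+\delta}\Big).
\]

\medskip\noindent\textbf{Step I. Average over the strengths.}
By Assumption \ref{ass}(iii), \eqref{defphi} and Lemma \ref{lem:Phi}(i), the law of $\log\theta_i$ restricted to $\{i\in\mathbb O\}$ has density $O_\prec(1)$. Hence
\[
\E\big[\Lambda(\theta_i,n^{-1/2});\,i\in\mathbb O\big]\prec\varrho,\qquad
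\E\big[\#\{j\le k:\sigma_j\in J_i(h)\};\,i\in\mathbb O\big]\prec kh .
\]
The interval $J_i(h)$ lies above $\sigma_{k+1}$, so Markov's inequality and (F1) prove (iii). They also show that, for some $C$, the first of the following bounds holds with probability $1-o(1)$:
\begin{equation}\label{good}
\Lambda(\theta_i,n^{-1/2})\le L^C\varrho,\qquad|\log(d_i/d_j)|\ge1/L\qquad(i\in\mathbb O,\ j\ne i).
\end{equation}
The second holds with probability $1-O(1/L)$ by Assumption \ref{ass}(iii). From now on we condition on strengths satisfying \eqref{good}.

\medskip\noindent\textbf{Step II. The resolvent of the noise.}
We claim that, simultaneously for all $z$,
\begin{equation}\label{iso}
z\,\Ub^\top G(z)\Ub=\diag\big(f_1(z)I_r,f_2(z)I_r\big)+O_\prec(\Lambda(x,\delta)).
\end{equation}
Define $H_k$ and $G_k$ from $Z^{(k)}$ as $H$ and $G$ were defined from $Z$. The first term on the right of \eqref{iso} is $\E[z\Ub^\top G_k\Ub]$. There are at most $p+n+1$ distinct projections $\mathbf 1(H_k\le t)$. By (F2) and a union bound, all the matrices $\Ub^\top\mathbf 1(H_k\le t)\Ub$ are within $O_\prec(n^{-1/2})$ of their means. On $[-\sigma_{k+1},\sigma_{k+1}]$, the function $t\mapsto z/(z-t)$ has supremum and total variation $O(L)$. Summation by parts gives \eqref{iso} for $G_k$, with error $O_\prec(n^{-1/2})$ for all $z$ at once.

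Next, with $e_j^\pm=(\bxi_j,\pm\bzeta_j)/\sqrt2$,
\[
zG-zG_k=\sum_{j\le k}\sum_\pm\frac{\pm\sigma_j}{z\mp\sigma_j}\,e_j^\pm(e_j^\pm)^\top .
\]
We have $\max_j\|\Ub^\top e_j^\pm\|^2\prec1/n$ and $\sigma_j/|z\mp\sigma_j|\le C+C/(|\log(\sigma_j/x)|+\delta)$. This proves \eqref{iso}.

\medskip\noindent\textbf{Step III. The resolvent of the data.}
Let $\Pi(z)=(\diag(zI_r/f_1,zI_r/f_2)-\Db)^{-1}$. It is a direct sum of the blocks
\begin{equation}\label{block}
\Pi_i(z)=\frac1{\Phi_k(z)^2-d_i^2}\begin{pmatrix}z/f_2&d_i\\d_i&z/f_1\end{pmatrix},\qquad i=1,\dots,r.
\end{equation}
Put $\Delta_i(x)=\min\{1,|\log(\Phi_k(x)/d_i)|\}$. By Lemma \ref{lem:Phi}(ii), the increment $\Phi_k(z)^2-\Phi_k(x)^2$ has modulus at least $\delta\Phi_k(x)^2$ and argument $\pi/2+o(1)$. Therefore
\[
|\Phi_k(z)^2-d_i^2|\ge c\big(|\Phi_k(x)^2-d_i^2|+\delta\Phi_k(x)^2\big)\ge c'(\Phi_k(x)^2+d_i^2)(\Delta_i(x)+\delta).
\]
Since $x\prec\Phi_k(x)$, we obtain
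\begin{equation}\label{Pibound}
\|\Pi_i(z)\|\prec\frac1{x(\Delta_i(x)+\delta)} .
\end{equation}
The Woodbury identity gives $\Ub^\top\wt G\Ub=((\Ub^\top G\Ub)^{-1}-\Db)^{-1}$. By \eqref{iso} and a Neumann series,
\begin{equation}\label{pert}
\Ub^\top\wt G\Ub=\Pi+O_\prec(x\Lambda\|\Pi\|^2)\qquad\text{whenever }\ \Lambda(1+x\|\Pi\|)\prec\ell^{-1/2}.
\end{equation}

\medskip\noindent\textbf{Step IV. Proof of (i).}
Consider the kernel
\[
P_{x,\delta}(t)=\operatorname{Re}\frac{\ri\delta x}{z-t}=\frac{\delta^2x^2}{(t-x)^2+\delta^2x^2}.
\]
Take $x=\theta_i$ and $\delta\in\{\delta_1,\delta_2\}$, where $\delta_1=\ell^{1/2}\varrho$ and $\delta_2=\ell^{-1/2}$. By \eqref{good}, $\Lambda/\delta\prec\ell^{-1/2}$, and $\Delta_j(x)\ge1/L$ for $j\ne i$. So \eqref{pert} applies, and $\delta x\|\Pi_j\|\prec\delta$ for $j\ne i$. By \eqref{block} and Lemma \ref{lem:Phi}(ii), up to an error $O_\prec(\delta)$, the block $\ri\delta x\,\Pi_i(z)$ equals
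\[
\frac{\varphi_i^*}{2d_i^2}\begin{pmatrix}\theta_i/f_2(\theta_i)&d_i\\d_i&\theta_i/f_1(\theta_i)\end{pmatrix}
=\frac12\begin{pmatrix}a_{1,i}&\sqrt{a_{1,i}a_{2,i}}\\ \sqrt{a_{1,i}a_{2,i}}&a_{2,i}\end{pmatrix}.
\]
Let $\mathbf R_i$ be the $2r\times2r$ matrix with this $i$-th block and zeros elsewhere. For both values of $\delta$ we have shown
\[
\Ub^\top P_{x,\delta}(\wt H)\Ub=\mathbf R_i+O_\prec(\ell^{-1/2}).
\]
Every $J$ in (i) satisfies $P_{x,\delta_1}-C/\ell\le\mathbf 1_J\le P_{x,\delta_2}+C/\ell$ on $\R$. It follows that
\begin{equation}\label{proj}
\Ub^\top\mathbf 1_J(\wt H)\Ub=\mathbf R_i+O_\prec(\ell^{-1/2}).
\end{equation}
The left side is half the Gram matrix of the $2r$ vectors $\wt U_J^\top\ub_j$ and $\wt V_J^\top\vb_j$. This proves (i).

\medskip\noindent\textbf{Step V. Proof of (ii).}
If $J$ meets some $J_i(1/(2\ell))$, then $J\subset J_i(1/\ell)\setminus J_i(\ell\varrho)$. Subtracting \eqref{proj} for these two intervals gives the claim.

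Otherwise choose $x\in J$ and $\delta=\ell^{-2}$. By \eqref{defphi}, $\Delta_i(x)\ge1/(2\ell)$ for $i\in\mathbb O$ and $\Delta_i(x)\ge1/L$ for $i\notin\mathbb O$. So $x\|\Pi\|\prec\ell$. Trivially $\Lambda\le2\ell^2\varrho$, which is polynomially small, and hence \eqref{pert} applies. Since $\mathbf 1_J\le CP_{x,\delta}$,
\[
\|\Ub^\top\mathbf 1_J(\wt H)\Ub\|\le C\delta x\|\Ub^\top\wt G\Ub\|\prec\ell^{-1}.
\]
This proves (ii). \qed

\section{Proof of Theorem \ref{thm:window}}

Let $E_0$ be the column span of $U$, and let $P_0$ be the projection onto it. We have $U^\top U=I+O_\prec(p^{-1/2})$. Given $U$, let $O$ be Haar distributed among the orthogonal matrices that fix $E_0$ pointwise, independently of everything else. By Assumption \ref{ass}(v), we may replace $\wt S$ by $O\wt S=S+OZ$. This leaves the windows and the $c_i$ unchanged, and replaces $\wt U_J$ by $O\wt U_J$. By a union bound it suffices to treat one window, chosen as a function of the original $\wt S$ and $\omega$. Put $\varepsilon=\sqrt{N/p}+N^{s/2}/p$.

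\medskip\noindent\textbf{Step I. Separate the signal coordinates.}
Let $q=\min(N,r)$. Rotate $\R^N$ so that all the $c_i$ are supported on the first $q$ coordinates. This does not change the law of $\mathcal W$. View $\mathsf C=(c_1,\dots,c_r)$ as a $q\times r$ matrix, and write $O\wt U_J=(U',U'')$, where $U'$ has $q$ columns. Then $U''$ is orthogonal to $E_0$, and
\[
U'=U(U^\top U)^{-1}\mathsf C^\top+YT,\qquad T^\top T=I-\mathsf C(U^\top U)^{-1}\mathsf C^\top .
\]
Here $T$ does not depend on $O$, and $(Y,U'')$ is a uniform orthonormal $N$-frame in $E_0^\perp$. Realize $Y$ as the Gram--Schmidt orthonormalization of $(I-P_0)\Gamma$, where $\Gamma$ consists of $q$ independent standard Gaussian columns. Let $E$ be the column span of $(U,\Gamma)$. If $N>r$, then $\dim E=2r$, and given $\Gamma$ the frame $U''$ is uniform in $E^\perp$.

With $g$ as in (F5) and $\chi=(\mathcal W_{11}-gg^\top)^{1/2}$, we have
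\[
\mathcal W=RR^\top,\qquad R=\begin{pmatrix}\chi&g\\0&\mathcal W_{22}^{1/2}\end{pmatrix}.
\]
Both $R$ and $\mathcal W^{1/2}$ equal $\sqrt p\,(I+O_\prec(\sqrt{N/p}))$. So the orthogonal matrix $\mathcal W^{-1/2}R$ is $I+O_\prec(\varepsilon)$. Using $R$ in place of $\mathcal W^{1/2}$ conjugates $M_J$ by this matrix. It therefore suffices to prove the theorem when the $w_a$ are the rows of
\begin{equation}\label{Wrep}
\big(U'\chi,\ \ U'g+U''\mathcal W_{22}^{1/2}\big).
\end{equation}

Let $\alpha_a$, $\eta_a$ and $\Gamma_a$ denote the rows of $U'\chi$, $\sqrt p\,U$ and $\Gamma$. Then
\[
\alpha_a=\mathsf C\eta_a+T^\top\Gamma_a+O_\prec(\varepsilon),\qquad \mathsf C\mathsf C^\top+T^\top T=I+O_\prec(p^{-1/2}),
\]
and $\|\alpha_a\|\prec1$. On each half $I_b$, the finitely many empirical moments of $(\eta_a,\Gamma_a)$ of degree at most $s$ are within $O_\prec(p^{-1/2})$ of their means. So the average of $\He_s(\mathsf C\eta_a+T^\top\Gamma_a)$ is within $O_\prec(p^{-1/2})$ of its mean, uniformly over bounded $\mathsf C$ and $T$. For fixed matrices with $\mathsf C\mathsf C^\top+T^\top T=I$,
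\[
\E\,e^{\langle t,\mathsf C\eta_1+T^\top\Gamma_1\rangle-\|t\|^2/2}=1+\frac{\kappa_s}{s!}\sum_i\langle t,c_i\rangle^s+O(\|t\|^{s+1}).
\]
Comparing with \eqref{gen}, we conclude that
\begin{equation}\label{mean}
\Big\|\frac1{|I_b|}\sum_{a\in I_b}\He_s(\alpha_a)-\mathcal K_*\Big\|_F\prec\varepsilon,\qquad\mathcal K_*=\kappa_s\sum_ic_i^{\otimes s}.
\end{equation}
Here tensors on $\R^q$ are extended by zero to $\R^N$. The matrix $\mathcal K_*\mathcal K_*^\top$ is the one in the theorem, so the proof is complete if $N\le r$. Assume now that $N>r$.

\medskip\noindent\textbf{Step II. Make the two halves independent.}
By (F5), $\Xi_\perp=U''\mathcal W_{22}^{1/2}$ has i.i.d.\ standard Gaussian columns in $E^\perp$, independent of $\chi$ and $g$. This is why $\mathcal W$ has $p-2r$ degrees of freedom.

Let $E_b$ be the restriction of $E$ to the coordinates in $I_b$, and let $\bar P$ project onto $E_1\oplus E_2\supset E$. The matrices $(I-\bar P)\Xi_\perp$ and $\bar P\Xi_\perp$ are independent. Add to the first an independent Gaussian component in the range of $\bar P$, to obtain a standard Gaussian $p\times(N-q)$ matrix $\Xi$. The second block of \eqref{Wrep} is then
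\[
\Xi+(\Upsilon-\bar P\Xi),\qquad\Upsilon=U'g+\bar P\Xi_\perp .
\]
The matrix $\Upsilon$ is independent of $\Xi$, has columns in $E_1\oplus E_2$, and satisfies $\|\Upsilon\|_F\prec\sqrt N$.

Choose an orthonormal basis of $E_b$, and let $\mathsf e_a\in\R^{2r}$, $a\in I_b$, be the rows of the basis matrix. The restriction of $(U,\Gamma/\sqrt p)$ to $I_b$ has entries $O_\prec(p^{-1/2})$ and Gram matrix $I/2+O_\prec(p^{-1/2})$. Hence $\|\mathsf e_a\|\prec p^{-1/2}$. We have obtained, for $a\in I_b$,
\begin{equation}\label{rows}
w_a=w_a^0+\Omega_b\mathsf e_a,\qquad w_a^0=(\alpha_a,\Xi_a),\qquad\|\Omega_b\|\prec\sqrt N .
\end{equation}
The $N\times2r$ matrix $\Omega_b$ depends on $\Xi$ only through the rows in $I_b$. Condition on everything except $\Xi$. The two halves are now independent.

\medskip\noindent\textbf{Step III. Fluctuations of the Gaussian part.}
By \eqref{gen},
\[
\He_j(w_a^0)=\sum_i\binom ji\Sym\big(\He_i(\alpha_a)\otimes\He_{j-i}(\Xi_a)\big).
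\]
Also $\E\langle\mathsf T,\He_i(\Xi_a)\rangle^2\le i!\|\mathsf T\|_F^2$ for every tensor $\mathsf T$. So for $j\le s$,
\begin{equation}\label{L2}
\E\He_j(w_a^0)=\He_j(\alpha_a),\qquad\E\langle\mathsf T,\He_j(w_a^0)\rangle^2\prec\|\mathsf T\|_F^2 .
\end{equation}
Let $\mathcal E_b=|I_b|^{-1}\sum_{a\in I_b}(\He_s(w_a^0)-\He_s(\alpha_a))$. We claim that for any deterministic $N'\times N^{s-1}$ matrix $\mathsf F$ with $N'\le N^{s-1}$,
\begin{equation}\label{EF}
\|\mathcal E_b\mathsf F^\top\|\prec\sqrt{(N+N')/p}\ \|\mathsf F\| .
\end{equation}
Put $X_a=(\He_s(w_a^0)-\He_s(\alpha_a))\mathsf F^\top$. By \eqref{L2}, $\E(x^\top X_ay)^2\prec\|\mathsf F\|^2$ uniformly over unit vectors $x$ and $y$. Thus in (F4) we have $\mathsf v\prec p(N+N')\|\mathsf F\|^2$. By (F3), $(\E\max_a\|X_a\|_F^m)^{1/m}\prec\sqrt{NN'}\|\mathsf F\|$ for $m\asymp L$. Since $N\le p$, (F4) and Markov's inequality give \eqref{EF}.

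\medskip\noindent\textbf{Step IV. The correction in \eqref{rows}.}
By \eqref{gen} again, $\He_s(w+y)=\sum_j\binom sj\Sym(y^{\otimes j}\otimes\He_{s-j}(w))$. Therefore
\[
\Big\|\mathcal K_b-\frac1{|I_b|}\sum_{a\in I_b}\He_s(w_a^0)\Big\|_F
\le C\sum_{j=1}^s\|\Omega_b\|^j\Big\|\frac1{|I_b|}\sum_{a\in I_b}\mathsf e_a^{\otimes j}\otimes\He_{s-j}(w_a^0)\Big\|_F .
\]
By \eqref{L2}, the mean of the last average has norm $O_\prec(p^{-j/2})$. By independence of the rows, \eqref{L2} and (F3), its fluctuation has norm $O_\prec(p^{-j/2}\sqrt{N^{s-j}/p})$. So the right side is
\[
O_\prec\Big(\sum_{j=1}^s\big[(N/p)^{j/2}+N^{s/2}p^{-(j+1)/2}\big]\Big)=O_\prec(\varepsilon).
\]

\medskip\noindent\textbf{Step V. Conclusion.}
By \eqref{mean} and Step IV, $\mathcal K_b=\mathcal K_b'+\mathcal E_b$ with $\|\mathcal K_b'-\mathcal K_*\|_F\prec\varepsilon$. The pairs $(\mathcal K_1',\mathcal E_1)$ and $(\mathcal K_2',\mathcal E_2)$ are independent. Apply \eqref{EF} first with $\mathsf F=I$, and then to one half conditionally on the other. This gives $\|\mathcal E_2\|\prec\sqrt{N^{s-1}/p}$ and
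\[
\|\mathcal E_1\mathcal K_2'^\top\|+\|\mathcal E_2\mathcal K_1'^\top\|\prec\sqrt{N/p},\qquad
\|\mathcal E_1\mathcal E_2^\top\|\prec\sqrt{N/p}\,\|\mathcal E_2\|\prec N^{s/2}/p .
\]
Hence $M_J=\mathcal K_*\mathcal K_*^\top+O_\prec(\varepsilon)$. \qed

\section{Proof of Theorem \ref{thm:main}}

Apply Theorem \ref{thm:loc} with $k=K+2r$ and with $h$ from \eqref{tuning}. Here $\varrho\asymp h/\ell^2$, so its hypotheses hold. The quantities \eqref{deftheta} refer to this $k$ unless stated otherwise. All statements below hold on one event of probability $1-o(1)$.

\medskip\noindent\textbf{Step I. Which windows are accepted.}
For $i\in\mathbb O$, a window boundary falls in $J_i(\ell\varrho)$ with probability at most $2\ell\varrho/h=O(1/\ell)$. So each $J_i(\ell\varrho)$ lies in a single window $J^i\subset J_i(h)$. These windows are distinct, by \eqref{good} and Lemma \ref{lem:Phi}(i). By Theorem \ref{thm:loc}(iii), each contains at most $2r+\ell^{1/2}kh\le N_*$ singular values. By (F1),
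\begin{equation}\label{floor}
\sigma_{k+1}\le\wt\sigma_{K+r+1}\le\sigma_{K+1}.
\end{equation}
Hence Theorem \ref{thm:loc}(ii) applies to every other admissible window. For such a window, Theorem \ref{thm:window} gives $\|M_J\|=O(\ell^{-1/3})<1/L$, so it is rejected.

\medskip\noindent\textbf{Step II. The directions.}
By Lemma \ref{lem:Phi}(i), $a_{1,i}\ge L^{-C}$. Theorem \ref{thm:loc}(i) then shows that $J^i$ is not empty of singular values, and also that $a_{b,i}\le1+o(1)$. Suppose $J=J^i$ is admissible. Theorems \ref{thm:loc}(i) and \ref{thm:window} give
\begin{equation}\label{Msig}
M_J=\kappa_s^2a_{1,i}^s\,\frac{c_ic_i^\top}{\|c_i\|^2}+O(\ell^{-1/6}).
\end{equation}
So $y_J=\pm c_i/\|c_i\|+O_\prec(\ell^{-1/6})$. Using Theorem \ref{thm:loc}(i) once more,
\begin{equation}\label{gain}
(\wt U_Jy_J)^\top S\,(\wt V_Jy_J)=d_i\sqrt{a_{1,i}a_{2,i}}+o(\max_jd_j)=\varphi_i^*+o(\max_jd_j).
\end{equation}

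\medskip\noindent\textbf{Step III. The weights.}
The terms of $F_k(x)$ and of $-xF_k'(x)$ increase with $\sigma_j$. We have $\wt\sigma_j\ge\sigma_{j+r}$ for $j>K+r$, and $\wt\sigma_j\le\sigma_{j-r}$ for $j>K+3r$. For $x\ge e^{2/L}\wt\sigma_{K+r+1}$, each of the $2r$ remaining terms is $O_\prec(1)$. Thus $\wh F(x)-F_k(x)$ and $x\wh F'(x)-xF_k'(x)$ are $O_\prec(1)$. By Lemma \ref{lem:Phi}(i) and (iii), $\wh\varphi_{J^i}=\varphi_i^*(1+O_\prec(h))$.

\medskip\noindent\textbf{Step IV. The loss.}
Let $\mathbb A$ be the set of $i\in\mathbb O$ for which $J^i$ is accepted. The matrices $(\wt U_Jy_J)(\wt V_Jy_J)^\top$ are orthonormal, and $\|S\|_F^2=(1+o(1))\sum_id_i^2$. By \eqref{gain} and Step III,
\begin{equation}\label{loss}
\|\wh S-S\|_F^2=\sum_id_i^2-\sum_{i\in\mathbb A}(\varphi_i^*)^2+o(\|S\|_F^2).
\end{equation}
Let $i\in\mathbb O_K(3/L)$. By Lemma \ref{lem:Phi} and \eqref{defphi}, $i\in\mathbb O$, and passing from $K$ to $k$ multiplies $\theta_i$ and $\varphi_i^*$ by $1+O_\prec(1/n)$. So $J^i$ lies above $e^{2/L}\sigma_{K+1}$, and it is admissible by \eqref{floor}. If it is rejected, then $a_{1,i}=o(1)$ by \eqref{Msig}, and hence $\varphi_i^*=o(d_i)$. Both claims of the theorem now follow from \eqref{loss}. \qed

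\section{Proof of Theorem \ref{thm:lower}}

Write $\Sigma=\sum_j\lambda_je_je_j^\top$ with $\lambda_1\ge\lambda_2\ge\cdots$. Put $\eta=\sqrt p\,\ub$, $\wb=d\,\Sigma^{-1/2}\vb$, and
\[
\mu=\max_j\max\{\langle\vb,e_j\rangle^2,\langle\wb,e_j\rangle^2\}.
\]
Since $(p/n)\Sigma^{-1/2}B\Sigma^{-1/2}=I-\wb\wb^\top$, we have $\|\wb\|<1$. The rows of the whitened data $Y=\sqrt p\,\wt S\Sigma^{-1/2}$ are
\begin{equation}\label{ngca}
y_a=\eta_a\wb+(I-\wb\wb^\top)^{1/2}g_a,
\end{equation}
where the $g_a$ are standard Gaussian vectors, independent of each other and of $(\eta,d,\vb,B)$.

\medskip\noindent\textbf{Step I. We have $\mu\prec n/k^2$.}
Let $b_i=(p/n)(n/i)^\gamma$, and let $v_i$ be the coordinates of $\vb$ in the eigenbasis of $B$. They are i.i.d.\ $N(0,1/n)$. Outside an event of probability $n^{-m}$, for any fixed $m$, the following hold: $\|\vb\|\le2$; $\max_iv_i^2\le L^2/n$; and among any $\lceil L^2\rceil$ consecutive indices some $i$ has $v_i^2\ge1/n$.

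Almost surely the eigenvalues interlace strictly, $b_j<\lambda_j<b_{j-1}$, where $b_0=\infty$. Also $\lambda_1\le b_1+4d^2$. Hence $\lambda_j\asymp b_j$ for all $j$. Fix $j$, and put $\lambda=\lambda_j$ and $\Theta=\sum_iv_i^2/(\lambda-b_i)^2$. The eigenvector $e_j$ is proportional to $(v_i/(\lambda-b_i))_i$, so
\begin{equation}\label{secular}
\sum_i\frac{v_i^2}{\lambda-b_i}=\frac1{d^2},\qquad
\langle\vb,e_j\rangle^2=\frac1{d^4\Theta},\qquad
\langle\wb,e_j\rangle^2=\frac1{d^2\lambda\Theta}.
\end{equation}

\emph{Case (a): $d^2\le\lambda/L^4$.} For $i\notin\{j-1,j\}$ we have $|\lambda-b_i|\ge c\lambda\min(1,|i-j|/j)$. These indices contribute $O(L^3/\lambda)=o(d^{-2})$ to the first sum in \eqref{secular}. So one of the remaining indices has $v_i^2/|\lambda-b_i|\ge1/(4d^2)$. Then $d^4\Theta\ge1/(16v_i^2)\ge n/(16L^2)$. Both overlaps in \eqref{secular} are $O_\prec(1/n)$, and $1/n\le n/k^2$.

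\emph{Case (b): $d^2>\lambda/L^4$.} Since $d^2\le(n/k)^\gamma$, we have $j\ge ckL^{-4/\gamma}$. Some $i\in[j-L^2,j]$ has $v_i^2\ge1/n$, and for it $|\lambda-b_i|\le C\lambda L^2/j$. So $\lambda^2\Theta\ge cj^2/(nL^4)$. Both overlaps are at most $L^8/(\lambda^2\Theta)\prec n/k^2$.

\medskip\noindent\textbf{Step II. A sign symmetry.}
Let $\mathcal I$ consist of $d$, $\Sigma$ and all the $|\langle\vb,e_j\rangle|$. We claim that, given $\mathcal I$, the signs of the $\langle\vb,e_j\rangle$ are independent and uniform.

Write $(B,\vb)=(QB_0Q^\top,Q\vb_0)$, where $B_0$ is diagonal and $\vb_0$ is independent of $Q$. For a fixed choice of signs, let $R=\sum_j\pm e_je_j^\top$. The matrix $R_0=Q^\top RQ$ depends only on $(d,\vb_0)$. So replacing $Q$ by $QR_0$ preserves the joint law. This replacement fixes $\mathcal I$ and sends $\vb$ to $R\vb$, which proves the claim. The coordinates of $\wb$ in the basis $(e_j)$ have the same signs as those of $\vb$.

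\medskip\noindent\textbf{Step III. Proof of (i) and (ii).}
Suppose first that $\nu$ is Gaussian. By \eqref{ngca}, $Y$ is then standard Gaussian whatever $\wb$ is. So, given $\mathcal I$, the data are independent of the signs. For any estimator $\wh S\ne0$,
\begin{gather*}
\E\big[\|\wh S\vb\|^2\,\big|\,\wh S,\mathcal I\big]=\sum_j\langle\vb,e_j\rangle^2\|\wh Se_j\|^2\le\mu\|\wh S\|_F^2,\\
\|\wh S-S\|_F^2\ge\|S\|_F^2-\frac{\langle\wh S,S\rangle^2}{\|\wh S\|_F^2}\ge\|S\|_F^2-d^2\|\ub\|^2\frac{\|\wh S\vb\|^2}{\|\wh S\|_F^2}.
\end{gather*}
With Step I, this proves (ii). Similarly, given $(\wt S,\mathcal I)$, each $\langle\vb,\wt\bzeta_j\rangle$ is a Rademacher sum of variance at most $\mu$. Hoeffding's inequality gives $\max_j\langle\vb,\wt\bzeta_j\rangle^2\prec n/k^2$.

Now let $\nu$ be general. By left invariance of $Z$, the conditional law of $(\vb,\wt S^\top\wt S)$ given $(d,\ub)$ depends only on $d\|\ub\|$. Since $\|\ub\|\to1$ in probability, the law of $\log(d\|\ub\|)$ is within $o(1)$ in total variation of the uniform law of $\log d$. This holds for every $\nu$, so the first claim of (i) transfers from the Gaussian case. The second claim follows, because the infimum equals
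\[
\|S\|_F^2-d^2\sum_j\langle\ub,\wt\bxi_j\rangle^2\langle\vb,\wt\bzeta_j\rangle^2
\ge\|S\|_F^2-d^2\|\ub\|^2\max_j\langle\vb,\wt\bzeta_j\rangle^2 .
\]

\medskip\noindent\textbf{Step IV. Hermite coefficients.}
For (iii), let $\mathsf D=\lfloor n^{\epsilon/2}\rfloor$. Condition on a value of $\mathcal I$ with $\mu\le\ell n/k^2$, and write $\E_1$ for the conditional expectation. Write $\E_0$ for expectation over a standard Gaussian $Y$. Let $h_\alpha$, $\alpha\in\mathbb N^{p\times n}$, be the orthonormal Hermite polynomials for $\E_0$, and let $h_j$ be the univariate ones. Define
\[
\mathsf a_t=\sum_{|\alpha|=t}\big(\E_1h_\alpha(Y)\big)^2,\qquad
\mathsf b_t=\sum_{|\alpha|=t}\big\|\E_1[S\,h_\alpha(Y)]\big\|_F^2 .
\]
We compute these as in \cite[Lemma 6.4]{MW}. For one row and $\beta\in\mathbb N^n$, \eqref{gen} and \eqref{ngca} give
\[
\E[h_\beta(y_a)\mid\eta_a,\wb]=h_{|\beta|}(\eta_a)\sqrt{|\beta|!/\beta!}\ \wb^\beta .
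\]
Let $(\vb',\wb')$ be a conditionally independent copy of $(\vb,\wb)$, and put $\rho=\langle\wb,\wb'\rangle$. Summing over $m\in\mathbb N^p$, the multinomial theorem and the symmetry of the rows give
\begin{align*}
\mathsf a_t&=\E_1[\rho^t]\sum_{|m|=t}\prod_{a\ge1}\big(\E h_{m_a}(\eta_1)\big)^2,\\
\mathsf b_t&=d^2\,\E_1[\langle\vb,\vb'\rangle\rho^t]\sum_{|m|=t}\big(\E\,\eta_1h_{m_1}(\eta_1)\big)^2\prod_{a\ge2}\big(\E h_{m_a}(\eta_1)\big)^2 .
\end{align*}
In particular $\mathsf a_0=1$ and $\mathsf b_0=0$.

By Assumption \ref{ass}(iv), $\E h_j(\eta_1)=0$ for $1\le j<s$. So in a nonzero term each of $m_2,\dots,m_p$ is $0$ or at least $s$. There are at most $4^tp^{t/s}$ such $m$. Next, $\sqrt{j!}\,h_j(x)=\E(x+\ri g)^j$ with $g\sim N(0,1)$, and $\nu$ is sub-Gaussian. Hence $|\E h_j(\eta_1)|$ and $|\E\,\eta_1h_j(\eta_1)|$ are at most $C^j$. Finally, by Step II, $\rho$ is a Rademacher sum of variance $\sum_j\langle\wb,e_j\rangle^4\le\mu$, so $\E_1|\rho|^t\le(t\mu)^{t/2}$. Altogether, for $1\le t\le2\mathsf D$,
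\begin{equation}\label{ab}
\mathsf a_t\le\vartheta^t,\qquad\mathsf b_t\le d^2\|\vb\|^2\vartheta^t,\qquad\vartheta=Cp^{1/s}\sqrt{\mathsf D\mu}.
\end{equation}
The assumption on $k$ gives $\mathsf D\vartheta=O(\ell^{1/2}n^{-\epsilon/4})=o(1)$.

\medskip\noindent\textbf{Step V. Proof of (iii).}
We first show that $\E_0$ and $\E_1$ give nearly the same norm on polynomials of degree at most $\mathsf D$. A comparison of this kind is used for graph models in \cite{CGGV}. Ours follows the usual proof of the level-$t$ inequality \cite{OD}.

Let $f$ have degree at most $\mathsf D$, and put $\psi_t=\sum_{|\alpha|=t}(\E_1h_\alpha)h_\alpha$. Expanding $f^2$ in the Hermite basis gives $\E_1f^2=\sum_{t\le2\mathsf D}\E_0[\psi_tf^2]$. By H\"older's inequality and (F3), with norms taken under $\E_0$,
\[
|\E_0[\psi_tf^2]|\le\|\psi_t\|_{L^{\mathsf D+1}}\|f\|_{L^{2+2/\mathsf D}}^2
\le\mathsf D^{t/2}\sqrt{\mathsf a_t}\,(1+2/\mathsf D)^{\mathsf D}\,\E_0f^2 .
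\]
By \eqref{ab}, the sum of these bounds over $t\ge1$ is $o(\E_0f^2)$. So $\E_1f^2\ge\frac12\E_0f^2$ for large $n$.

Given $\mathcal I$, the entries of $\wh S$ are polynomials in $Y$ of degree at most $\mathsf D$. Put $\mathsf q=\E_0\|\wh S\|_F^2$ and $\mathsf b=\sum_{t\le\mathsf D}\mathsf b_t=o(d^2\|\vb\|^2)$. Cauchy--Schwarz in the Hermite basis gives $\E_1\langle\wh S,S\rangle\le\sqrt{\mathsf q\mathsf b}$. Therefore
\[
\E_1\|\wh S-S\|_F^2\ge d^2\|\vb\|^2-2\sqrt{\mathsf q\mathsf b}+\mathsf q/2\ge d^2\|\vb\|^2-2\mathsf b .
\]
Now average over $\mathcal I$. By Step I, the excluded values of $\mathcal I$ contribute $o(d_0^2)$ to $\E\|S\|_F^2=\E\,d^2\|\vb\|^2$. This proves (iii).

\medskip\noindent\textbf{Step VI. Proof of (iv).}
Choose $m=o(n)$ with $(n/m)^\gamma=o(d_0^2)$. Then $\sigma_{m+1}=o_P(d)$. Let $\bar\ub$ and $\bar\vb$ be the projections of $\ub$ and $\vb$ away from the top $m$ left and right singular vectors of $Z$. They differ from $\ub$ and $\vb$ by $o_P(1)$, and
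\begin{equation}\label{quasi}
\big\|(\wt H-d)(\bar\ub,\bar\vb)\big\|=o_P(d).
\end{equation}
Let $\mathcal U$ be the span of the top $m+1$ left singular vectors of $\wt S$. Since $\wt\sigma_{m+2}\le\sigma_{m+1}$, \eqref{quasi} shows that $\ub$ is at distance $o_P(1)$ from $\mathcal U$.

Metrize weak convergence by $\sum_j2^{-j}|\int\psi_j\,d\pi-\int\psi_j\,d\pi'|$, for a suitable sequence of $1$-Lipschitz functions $\psi_j$ bounded by $1$. Let $\wh\ub$ be a unit vector in $\mathcal U$ for which the empirical law of the entries of $\sqrt p\,\wh\ub$ is closest to $\nu$. By the previous paragraph, the minimal distance is $o_P(1)$.

The noise is invariant under rotations fixing $\ub$. So we may assume that $\mathcal U$ lies in the column span of $(\eta,\Xi)$, where $\Xi$ is a standard Gaussian $p\times(m+1)$ matrix independent of $\eta$. Then $\sqrt p\,\wh\ub=t\eta+\Xi y$ with $t^2+\|y\|^2=1+o_P(1)$. By symmetrization and contraction, for each $j$,
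\[
\E\sup_{t^2+\|y\|^2\le2}\Big|\frac1p\sum_a\psi_j(t\eta_a+\langle\Xi_a,y\rangle)-\E\psi_j(t\eta_1+\|y\|g)\Big|=O\big(\sqrt{(m+2)/p}\big)=o(1),
\]
where $g\sim N(0,1)$. The variable $t\eta_1+\sqrt{1-t^2}\,g$ has $s$-th cumulant $t^s\kappa_s$, so its law is $\nu$ only if $|t|=1$. By continuity and compactness, $|t|\to1$ in probability. Thus $\wh\ub=\pm\ub+o_P(1)$.

Finally, let $\wt S_c$ be $\wt S$ with its singular values clipped at $d_0$. Its linearization is $f(\wt H)$, where $f$ clips to $[-d_0,d_0]$. Since $|f(x)-d|\le|x-d|$, \eqref{quasi} gives $\wt S_c^\top\bar\ub=d\bar\vb+o_P(d)$. Also $\|\wt S_c\|\le d_0\le ed$. Hence $\wh S=\wh\ub\wh\ub^\top\wt S_c$ satisfies $\|\wh S-S\|_F=o_P(d)$. \qed

\end{document}
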